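\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lower Bounds for Least Squares Estimation on Two Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cumings-Menon and Zhuravlev compute the generalized least squares (GLS) estimator for noisy counts on a geographic hierarchy, together with its variances, in two passes and in time linear in the number of vertices. Their 2020 Census data product draws on two hierarchies over the same blocks, which they process separately and then pool. We study how far their results extend to the joint estimator, with one count per vertex. If the two hierarchies have $K$ non-leaf vertices, the worst-case number of passes that a linear algorithm needs to produce efficient block estimates is $\sqrt K$, up to logarithmic factors. With fewer than a constant times $\sqrt K$ passes, the variance of any unbiased linear algorithm can exceed that of GLS by an unbounded factor, even when all noise variances are one. With precomputed coefficients, $\sqrt K\log^{O(1)}K$ passes always come within one percent of GLS. We also show that pooling can lose a factor proportional to the number $N$ of blocks, and that under the $k$-Cycle Hypothesis, computing the joint variances to high precision takes time $N^{2-o(1)}$.
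\end{abstract}

\maketitle

\section{Introduction}

The noisy measurements of the 2020 U.S. Census are attached to the vertices of a rooted tree of geographic units, called a \emph{spine}, whose leaves are census blocks. Cumings-Menon and Zhuravlev \cite{CZ} show that this structure makes generalized least squares (GLS) inexpensive. One pass up the tree and one pass down yield block estimates whose sum over any region is the best linear unbiased estimate for that region. The same passes yield the exact variance at every vertex.

The data product described in \cite[Section 7]{CZ} uses two sets of measurements, made on two different spines: one for the Redistricting Data File and one for the Demographic and Housing Characteristics File. The Two-Pass Algorithm is executed on each, and the two estimates for a region are averaged with inverse-variance weights. We call this \emph{pooling}. It is the best way to combine those two estimates, but it is not in general the GLS estimator based on all of the measurements.

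\begin{example}\label{eg:intro}
Divide a row of $3k$ blocks into consecutive sets $C_1,C_2,C_3$ of $k$ blocks each. The first spine has the groups $C_1$ and $C_2\cup C_3$, and the second has the groups $C_1\cup C_2$ and $C_3$. Each spine measures its root, its groups and all blocks with variance one.

Subtracting the measurement of $C_1$ from that of $C_1\cup C_2$ estimates the population of $C_2$ with variance $2$. Now consider the first spine alone. Adding $1/k$ to each block of $C_2$ and $-1/k$ to each block of $C_3$ changes the population of $C_2$ by one, and moves the mean of the measurements by a vector of squared length $2/k$. By the Cauchy--Schwarz inequality, every linear unbiased estimate from this spine has variance at least $k/2$. The same holds for the second spine, so the pooled variance is at least $k/4$. \qed
\end{example}

One would therefore like a version of the Two-Pass Algorithm that treats both spines at once, perhaps with a few more passes. This paper shows that a few more passes cannot suffice, and determines the number that is needed up to logarithmic factors.

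The rest of this section gives the setting, the earlier work and the main results. Section \ref{sec:lower} proves the lower bound on the number of passes, and Section \ref{sec:alg} describes an algorithm that nearly attains it. Section \ref{sec:pool} treats pooling and its generalizations, and Section \ref{sec:conclusion} concludes. The appendices analyze the algorithm and prove the lower bound for variances.

\subsection{Notation}

The two spines share $N$ leaves, which we also call blocks. They have $K$ non-leaf vertices in total, and each has depth at most $L$. In a spine of depth two, the vertices between the root and the leaves are called \emph{groups}. The unknown block counts form a vector $\beta\in\rr^N$. A \emph{region} is a nonempty set $H$ of blocks, and we write $x(H)=\sum_{b\in H}x_b$ for $x\in\rr^N$. A vertex is identified with the set of blocks below it.

The measurements on spine $i$ are $y^{(i)}=S_i\beta+u^{(i)}$, where the rows of $S_i$ are the indicator vectors of its vertices. Stacking the two gives $y=S\beta+u$. The joint GLS estimator is denoted by $\tilde\beta$. Its variance matrix is $P^{-1}$, where $P=S^\top\var(u)^{-1}S$. The \emph{loss} of a linear unbiased estimate of $\beta(H)$ is its variance divided by $\var(\tilde\beta(H))$. By Aitken's Theorem, the loss is at least one.

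For symmetric matrices, $A\le A'$ means that $A'-A$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

\subsection{The Multi-Pass Setting}

Each vertex keeps a list of numbers, which initially holds its own measurement. A leaf belongs to both spines and starts with both of its measurements. A \emph{pass} acts on one spine, level by level, and is of one of two kinds.
\begin{itemize}
\item In a \emph{fine-to-coarse} pass, each child forms one linear combination of its current list, and its parent records the sum of these numbers over all of its children.
\item In a \emph{coarse-to-fine} pass, each parent forms one linear combination of its current list, and all of its children record this number.
\end{itemize}
A \emph{linear $t$-pass algorithm} performs a fixed sequence of $t$ passes. Each leaf $b$ then outputs a linear combination $\hat\beta_b$ of its list. The coefficients may depend in any way on both spines and on all of the variances, but not on $y$, and we do not charge for computing them. On one spine, the point estimates of \cite{CZ} are computed by a linear $2$-pass algorithm.

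Our lower bound also covers nonlinear methods. In a \emph{$B$-bit $t$-pass algorithm}, messages and outputs are arbitrary measurable functions of what the sender knows. Messages may have any length and are received individually, with one exception: in a coarse-to-fine pass, the root sends a single $B$-bit string to all of its children. An iteration of conjugate gradients or MINRES on the normal equations takes $O(1)$ passes, so this class contains their finite-precision implementations.

\subsection{Previous Literature}

Two-pass least squares on a tree goes back to Hay et al.\ \cite{Hay}. Dawson et al.\ \cite{Dawson} treat arbitrary trees and variances, and \cite{CZ} treats a vector of counts at each vertex. Ghazi et al.\ \cite{Ghazi} add exact equality constraints and compress the matrices stored at each vertex. Awan et al.\ \cite{Awan} give a two-step algorithm for the margins of one contingency table. These algorithms do not cover two arbitrary hierarchies on the same leaves, and we know of no earlier lower bounds for that problem.

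The closest techniques come from distributed computing. The tension between long paths and a narrow shortcut, which we use in Section \ref{sec:lower}, underlies the square-root lower bounds of Peleg and Rubinovich \cite{PR} and Das Sarma et al.\ \cite{DS}. Forster et al.\ \cite{Forster} solve Laplacian systems on a network with $V$ vertices in $V^{o(1)}(\sqrt V+\text{diameter})$ rounds, and give a nearly matching lower bound. Our lower bound concerns statistical efficiency with unit variances, and it excludes every finite loss.

Our algorithm follows the plan of \cite{Forster} in combining ultrasparsifiers \cite{ST} with the minor sparsifiers of Li and Schild \cite{LS}, and it cuts trees into shallow pieces as in \cite{KP}. Its pass count does not depend on the number of leaves, its overhead is polylogarithmic, and it uses only sums and broadcasts. On the other hand, \cite{Forster} also computes the coefficients within the network, which we do not.

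Estimation from linearly compressed observations is studied in \cite{SGL}. Musco et al.\ \cite{Musco} and Dwaraknath et al.\ \cite{DKS} reduce triangle detection to accurate computation of effective resistances, by expanding an inverse in a power series. We borrow that idea in Appendix \ref{app:var}. Triangles in a graph with $M$ edges can be found in time $O(M^{3/2})$, so reductions from triangle detection cannot give a bound that is quadratic in the input size.

\subsection{Assumptions}

\begin{enumerate}[(i)]
\item Each spine is a rooted tree whose leaves all have the same positive depth. The two spines have the same leaves.
\item Each spine has one scalar measurement per vertex. The errors are independent and have mean zero and known positive variances.
\item\label{as:normal} The errors are normally distributed.
\end{enumerate}
Conditions (i) and (ii) are in force throughout. Condition \ref{as:normal} is used only in Theorem \ref{thm:lower}(b). Each spine is thus a special case of the model of \cite{CZ}, so our lower bounds also limit any method for two spines of that more general kind.

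\subsection{Main Results}

The first result, proved in Section \ref{sec:lower}, is the lower bound on the number of passes.

\begin{theorem}\label{thm:lower}
For all integers $m\ge9$ and $k\ge1$, there are two spines of depth two with unit variances, $N=mk$ and $K=m+3$, whose groups are intervals in a row of blocks, and there are regions $C_1,\dots,C_m$, such that
\[
\var(\tilde\beta(C_j))\le\min\{m,3\sqrt k\}\qquad\text{for every }j,
\]
and the following statements hold for all integers $t,B\ge1$.
\begin{enumerate}[(a)]
\item If $9t^2\le m$, every unbiased linear $t$-pass algorithm has $\var(\hat\beta(C_j))\ge k/(12t)$ for some $j$.
\item If $9t^2B\le m$ and the errors are normal, every $B$-bit $t$-pass algorithm, biased or not, has $E(\hat\beta(C_j)-\beta(C_j))^2\ge k/(12t)$ for some $j$ and some $\beta\in\rr^N$.
\end{enumerate}
\end{theorem}

Letting $k\to\infty$ in (a) shows that the worst-case loss is infinite whenever $t\le\sqrt{K-3}/3$. Taking $m=9t^2$ gives a loss of at least $N/(972t^5)$, so any fixed number of passes loses a factor of order $N$. Taking $m=k$ shows that bounded loss requires $\Omega(N^{1/4})$ passes with unit variances.

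The next result, proved in Appendix \ref{app:alg}, shows that $\sqrt K$ is the right threshold up to logarithmic factors.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for any two spines, any variances and any $\varepsilon\in(0,1)$, some unbiased linear algorithm with $O(\sqrt K\,(\log K)^c\log(2/\varepsilon))$ passes satisfies $\var(\hat\beta)\le(1+\varepsilon)\var(\tilde\beta)$.
\end{theorem}

One might instead keep the two executions separate and let them report more. A \emph{$d$-summary} of the first spine is a vector $Qy^{(1)}$, where $Q$ has $d$ rows. The matrix $Q$ may depend on the first spine and on the region, but not on the second spine. We allow any linear unbiased estimate based on the summary and on all of $y^{(2)}$. Pooling is one such estimate, with $d=1$. The following result is proved in Section \ref{sec:pool}.

\begin{theorem}\label{thm:pool}
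Suppose that all variances are one, and let $d\ge1$.
\begin{enumerate}[(a)]
\item If $4(d+1)$ divides $N$, there are a first spine of depth two and a region $H$ with the following property. For every $d$-summary, there is a second spine of depth two for which every such estimate of $\beta(H)$ has loss at least $N/(48(d+1))$.
\item Every first spine has a $d$-summary that permits a loss of at most $1+(L+1)N/(d+1)$ for all regions and all second spines.
\end{enumerate}
\end{theorem}

The last result concerns variances and places no restriction on the form of the algorithm. We call two spines \emph{contiguous} if the blocks can be drawn as a planar map in which each vertex of either spine is a connected area. The proof is in Appendix \ref{app:var}.

\begin{theorem}\label{thm:var}
Let $\gamma\ge1$. Suppose that, for every fixed $C$, the variances $\var(\tilde\beta(v))$ of all groups $v$ of two depth-two spines with unit variances can be computed to additive error $N^{-C}$ in time $O(N^\gamma)$. Then, for every fixed $r\ge3$, a cycle of length $r$ in a directed graph with $M$ edges can be detected in time $M^\gamma\log^{O(1)}M$. If the supposition holds only for contiguous spines, such a cycle in a graph with $p$ vertices can be detected in time $p^{2\gamma}\log^{O(1)}p$.
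\end{theorem}

The $k$-Cycle Hypothesis \cite{Ancona} asserts that for every $\delta>0$ there is a cycle length for which detection is impossible in time $O(M^{2-\delta})$. Under this hypothesis, $\gamma\ge2$ for general spines. This exponent is the best possible, because each variance can be found from one Laplacian system (Section \ref{sec:alg}) in a nearly linear number of operations \cite{ST}. For contiguous spines, $\gamma<\omega/2$ would detect triangles faster than matrix multiplication, whose exponent is $\omega$. On one spine, all of the variances take a linear number of operations \cite{CZ}.

\section{A Lower Bound on the Number of Passes}\label{sec:lower}

Divide a row of $mk$ blocks into consecutive \emph{cells} $C_1,\dots,C_m$ of $k$ blocks each, and put $C_0=C_{m+1}=\emptyset$. The groups are
\[
g_i=C_i\cup C_{i+1},\qquad 0\le i\le m.
\]
Those with odd $i$ form the first spine and those with even $i$ form the second. Counting the roots, there are $m+3$ non-leaf vertices.

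The group measurements do not detect a perturbation whose sign alternates from cell to cell, so a good estimate for one cell must use distant measurements. These can arrive along the row, which is slow, or through a root, which broadcasts one number per pass. The proof shows that $t$ broadcasts cannot serve $3t$ well-separated cells.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The GLS variance.} The identity $\beta(C_j)=\sum_{i=j}^m(-1)^{i-j}\beta(g_i)$ gives an unbiased estimate with variance at most $m$. For the other bound, let $a=\lceil\sqrt k\rceil$. Give the measurement of $g_{j+s}$ the weight $(-1)^s(1-s/a)$, for $0\le s<a$ and $j+s\le m$. The mean of this weighted sum is $\beta(C_j)$ plus the totals of at most $a$ other cells, each with coefficient $\pm1/a$. Each cell total can be estimated from its block measurements with variance $k/2$. Using these estimates to remove the extra terms leaves an unbiased estimate with variance at most $a+k/(2a)\le3\sqrt k$. Both bounds pass to $\tilde\beta(C_j)$ by Aitken's Theorem.

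\emph{Locality.} Place the blocks of $C_i$ at position $i$ and the group $g_i$ at position $i+1/2$. Apart from the broadcast of the root, a pass moves information between non-root vertices by a distance of at most $1/2$.

Let the \emph{window} of $j$ consist of the cells $C_{j-t},\dots,C_{j+t}$. Let $O_j$ consist of the measurements of their blocks and of the groups $g_{j-t},\dots,g_{j+t-1}$. By induction on the passes, $\hat\beta(C_j)$ is a function of the measurements in $O_j$ and of the at most $t$ root broadcasts. The means of the measurements in $O_j$ involve only blocks in the window.

Let $x_j\in\rr^N$ equal $(-1)^{i-j}/k$ on each cell $C_i$ of the window, and zero elsewhere. Let $w_j$ agree with $Sx_j$ on $O_j$ and vanish elsewhere. Since $x_j$ sums to zero on every group in $O_j$, and each block is measured twice,
\begin{equation}\label{eq:test}
x_j(C_j)=1,\qquad \|x_j\|^2=\frac{2t+1}{k},\qquad \|w_j\|^2=\frac{2(2t+1)}{k}.
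\end{equation}

\emph{Part (a).} As $m\ge3t(2t+1)$, we can choose $3t$ disjoint windows. For the center $j$ of each, write $\hat\beta(C_j)=a_j^\top y$. By locality, $a_j=l_j+z_j$, where $l_j$ is supported on $O_j$ and $z_j$ lies in the space $\mathcal Z$ spanned by the coefficient vectors of the root broadcasts. This space has dimension at most $t$.

Unbiasedness means that $S^\top a_j$ is the indicator vector of $C_j$. Hence $S^\top z_j$ is supported on the window of $j$. The vectors $S^\top z_j$ have disjoint supports and lie in $S^\top\mathcal Z$, so at most $t$ of them are nonzero. Retain $2t$ centers for which $S^\top z_j=0$. For these,
\[
l_j^\top w_j=l_j^\top Sx_j=a_j^\top Sx_j=1,\qquad l_j^\top w_i=0\quad(i\ne j).
\]
The $2t\times2t$ matrix $(a_j^\top w_i)$ therefore equals the identity plus the matrix $(z_j^\top w_i)$, whose rank is at most $t$. It acts as the identity on a subspace of dimension at least $t$, so the squares of its entries sum to at least $t$. The vectors $w_i$ are orthogonal, and Bessel's inequality gives
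\[
t\le\sum_{j}\sum_i(a_j^\top w_i)^2\le\frac{2(2t+1)}k\sum_j\|a_j\|^2.
\]
Thus some $j$ has $\var(\hat\beta(C_j))=\|a_j\|^2\ge k/(4(2t+1))\ge k/(12t)$.

\emph{Part (b).} Choose $3tB$ disjoint windows and draw $\beta\sim N(0,2I)$. Let $X_j=\beta(C_j)$, let $Y_j$ be the vector of measurements in $O_j$, and let $Z$ be the list of root broadcasts. The pairs $(X_j,Y_j)$ are independent across windows, and $Z$ has at most $tB$ bits. Measuring mutual information in bits, we obtain
\[
\sum_j I(X_j;Z\mid Y_j)\le\sum_j I(X_j,Y_j;Z)\le I\big((X_j,Y_j)_j;Z\big)\le tB.
\]
So some $j$ has $I(X_j;Z\mid Y_j)\le1/3$.

Given $Y_j$, the vector $\beta$ is normal, with a nonrandom precision matrix $P_j$ satisfying $x_j^\top P_jx_j=\|w_j\|^2+\|x_j\|^2/2$. By the Cauchy--Schwarz inequality and \eqref{eq:test},
\[
\var(X_j\mid Y_j)\ge\frac{x_j(C_j)^2}{x_j^\top P_jx_j}=\frac{2k}{5(2t+1)}.
\]
Any function of $(Y_j,Z)$ estimates $X_j$ with mean squared error at least $2^{2h(X_j\mid Y_j,Z)}/(2\pi e)$, where $h$ is differential entropy \cite[Chapter 8]{CT}. This quantity equals
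\[
2^{-2I(X_j;Z\mid Y_j)}\var(X_j\mid Y_j)\ge2^{-2/3}\frac{2k}{5(2t+1)}\ge\frac{k}{4(2t+1)}\ge\frac k{12t}.
\]
The bound holds on average over $\beta$, and hence for some $\beta$.
\end{proof}

\section{The Multi-Pass Algorithm}\label{sec:alg}

Each leaf first replaces its two measurements by their inverse-variance-weighted mean, which does not change $\tilde\beta$ or $P$. In this section and Appendix \ref{app:alg}, $y$ and $S$ refer to the resulting $N+K$ measurements, and $W=\var(y)$.

Form a graph $\Gamma$ on the $K$ non-leaf vertices and one additional vertex $o$, the \emph{ground}. It has one edge per measurement. A non-leaf vertex is joined to its parent, or to $o$ if it is a root. A leaf is represented by an edge between its two parents. The weight of an edge is the variance of its measurement.

Orient the edges from $o$ down the first spine, across the leaves, and up the second spine to $o$. Let $D$ be the incidence matrix with the row of $o$ removed. Parent-child consistency is conservation of flow, so the kernel of $D$ is the range of $S$. The GLS fit is therefore
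\begin{equation}\label{eq:flow}
S\tilde\beta=y-WD^\top A^{-1}Dy,\qquad A=DWD^\top,
\end{equation}
and its variance matrix is $W-WD^\top A^{-1}DW$. Here $A$ is the \emph{grounded Laplacian} of $\Gamma$, that is, its Laplacian without the row and column of $o$.

Merging parallel edges and adding their weights leaves $A$ unchanged. Let $\tau$ be a maximum-weight spanning tree of the merged graph. Let $W_\tau$ agree with $W$ on the edges that were merged into edges of $\tau$, and vanish on the others. Put $A_\tau=DW_\tau D^\top$ and $R=W_\tau D^\top A_\tau^{-1}$, so that $DR=I$.

Appendix \ref{app:alg} constructs a symmetric matrix $Z$ with $\|A^{1/2}ZA^{1/2}-I\|\le1/2$ that can be applied in $\sqrt K\log^{O(1)}K$ passes. Given $Z$, the algorithm has three steps.
\begin{enumerate}[1.]
\item Starting from $x=0$, repeat the update $x\gets x+Z(Dy-Ax)$ a total of $s=O(\log(K/\varepsilon))$ times.
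\item Compute $\hat\mu=(I-RD)(y-WD^\top x)$.
\item Let each leaf output its own entry of $\hat\mu$.
\end{enumerate}
The factor $I-RD$ restores exact consistency on both spines. This is what makes the number of iterations independent of $N$ and of the variances.

\section{Combining Separate Executions}\label{sec:pool}

Pooling fails in Example \ref{eg:intro} because the first execution does not report the quantity that the second one needs. In the following proof there are $2d+2$ such quantities, and the second spine determines which is needed.

\begin{proof}[Proof of Theorem \ref{thm:pool}]
(a) Let $k=N/(4(d+1))$. The first spine has $2d+2$ groups $G_i=H_i\cup H_i'$, where all of the sets $H_i,H_i'$ are disjoint and have $k$ blocks. Let $H=\bigcup_iH_i$.

Given $Q$, consider the vectors $g\in\rr^{2d+2}$ that sum to zero and lie in the kernel of the submatrix of $Q$ formed by the columns for the groups. They form a space of dimension at least $d+1$. The orthogonal projection $\Pi$ onto this space has a diagonal entry $\Pi_{jj}\ge1/2$. The vector $g=\Pi e_j/\Pi_{jj}$ then lies in the space and has $g_j=1$ and $\|g\|^2\le2$.

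Let the second spine have three groups: $H\setminus H_j$, $H_j'$, and the remaining blocks. Since
\[
\beta(H)=\beta(H\setminus H_j)-\beta(H_j')+\beta(G_j),
\]
we have $\var(\tilde\beta(H))\le3$.

Let $x$ equal $1/k$ on $H_j$, equal $g_i/k$ on $H_i'$ for $i\ne j$, and vanish elsewhere. Then $x(H)=1$ and $\|x\|^2=\|g\|^2/k\le2/k$. The sums of $x$ over the roots and over the groups of the second spine are zero, and its sums over the groups of the first spine form the vector $g$.

An unbiased estimate of the permitted kind has the form $a_1^\top y^{(1)}+a_2^\top y^{(2)}$, with $a_1$ in the row space of $Q$. The group entries of $a_1$ are orthogonal to $g$, so only the block entries contribute to $a_i^\top S_ix$. Hence
\[
1=a_1^\top S_1x+a_2^\top S_2x\le(\|a_1\|+\|a_2\|)\|x\|.
\]
The variance $\|a_1\|^2+\|a_2\|^2$ is thus at least $k/4$, and the loss is at least $k/12$.

(b) Let the rows of $Q$ be the leading $\min\{d,N\}$ left singular vectors of $S_1$. Put $P_i=S_i^\top S_i$ and $P_Q=S_1^\top Q^\top QS_1$. The trace of $P_1$ is at most $(L+1)N$, so $P_1-P_Q\le\lambda I$ with $\lambda=(L+1)N/(d+1)$. Since $I\le P_2$, we get $P\le(1+\lambda)(P_Q+P_2)$. The GLS estimator based on $Qy^{(1)}$ and $y^{(2)}$ has variance matrix $(P_Q+P_2)^{-1}\le(1+\lambda)P^{-1}$.
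\end{proof}

\section{Conclusion}\label{sec:conclusion}

A second spine raises the worst-case number of passes needed for efficient linear block estimates from two to $\sqrt K$, up to logarithmic factors. Under the $k$-Cycle Hypothesis, it also raises the cost of high-precision variances from linear to quadratic.

These are worst-case statements, and they do not measure the loss in the published 2020 intervals. For example, with unit variances, pooling loses a factor of at most $2(L+1)$ on a region that is a vertex of either spine. Indeed, its variance is then at most one, while the GLS variance is at least $1/P_{bb}\ge1/(2(L+1))$ for any block $b$ in the region. Theorem \ref{thm:lower} concerns block estimates that serve many regions at once, since one prespecified linear combination can be collected in $O(1)$ passes. Theorem \ref{thm:var} leaves room for low-precision variance estimates, such as the Monte Carlo estimates of \cite{Awan}. We do not know whether Theorem \ref{thm:upper} extends to arbitrary vector-valued designs.

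\begin{thebibliography}{99}
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{Ancona} B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein. Algorithms and hardness for diameter in dynamic graphs. \emph{ICALP}, 2019.
\bibitem{Awan} J. Awan, A. Edwards, P. Bartholomew and A. Sillers. Best linear unbiased estimate from privatized contingency tables. arXiv:2409.04387.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{CZ} R. Cumings-Menon and P. Zhuravlev. Least squares estimation for hierarchical data. arXiv:2404.13164.
\bibitem{DS} A. Das Sarma et al. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Dawson} M. Dawson et al. Optimizing hierarchical queries for the Attribution Reporting API. arXiv:2308.13510.
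\bibitem{DKS} R. V. Dwaraknath, I. Karmarkar and A. Sidford. Towards optimal effective resistance estimation. \emph{NeurIPS}, 2023.
\bibitem{Forster} S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. \emph{FOCS}, 2021.
\bibitem{Ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Denoising the US Census: Succinct block hierarchical regression. \emph{Science}, 2026. arXiv:2603.10099.
\bibitem{Hay} M. Hay, V. Rastogi, G. Miklau and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. \emph{Proc. VLDB Endow.} 3, 2010.
\bibitem{KP} S. Kutten and D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{J. Algorithms} 28, 1998.
\bibitem{LS} H. Li and A. Schild. Spectral subspace sparsification. \emph{FOCS}, 2018.
\bibitem{Musco} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. \emph{ITCS}, 2018.
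\bibitem{PR} D. Peleg and V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. \emph{SIAM J. Comput.} 30, 2000.
\bibitem{SGL} I. D. Schizas, G. B. Giannakis and Z.-Q. Luo. Distributed estimation using reduced-dimensionality sensor observations. \emph{IEEE Trans. Signal Process.} 55, 2007.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\end{thebibliography}

\appendix

\section{Analysis of the Multi-Pass Algorithm}\label{app:alg}

\subsection{Additional Notation}

A \emph{minor} of a weighted graph is obtained by contracting, deleting and reweighting edges. We always merge parallel edges. Each vertex of a minor $\Lambda$ of $\Gamma$ corresponds to a connected \emph{branch set} of vertices of $\Gamma$. The ground of $\Lambda$ is the vertex whose branch set contains $o$. Vectors and matrices on $\Lambda$ are indexed by its other vertices, and each entry of a vector is stored at one member of the branch set.

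We use two published results, stated here for grounded Laplacians. In both, $\Lambda$ is a connected weighted graph with $M$ edges and grounded Laplacian $A$.

\begin{lemma}[Ultrasparsifiers \cite{ST}]\label{lem:ultra}
For every $b\ge1$, there is a reweighted subgraph of $\Lambda$, consisting of a spanning tree and at most $M/b$ further edges, whose grounded Laplacian $U$ satisfies $U\le A\le\kappa U$ with $\kappa=O(b\log^{O(1)}(2M))$.
\end{lemma}

\begin{lemma}[Minor sparsifiers \cite{LS}]\label{lem:minor}
Let $T$ be a nonempty set of non-ground vertices, and let $\eta\in(0,1)$. There is a connected minor of $\Lambda$ with $O(\eta^{-2}|T|\log(2|T|))$ edges whose grounded Laplacian $A'$ satisfies
\[
(1-\eta)(A^{-1})_{TT}\le J^\top(A')^{-1}J\le(1+\eta)(A^{-1})_{TT}.
\]
Here $J$ sends the unit vector of each $v\in T$ to the unit vector of its image in the minor.
\end{lemma}

Lemma \ref{lem:minor} is the existence theorem of \cite{LS}, applied to the subspace spanned by the differences between the unit vectors of $T$ and that of the ground.

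\subsection{Operations on Minors}

\begin{lemma}\label{lem:ops}
Let $\Lambda$ be a minor of $\Gamma$. Each of the following takes $O(\sqrt K)$ passes:
\begin{enumerate}[(a)]
\item summing values over every non-ground branch set, or copying a value to all of its members;
\item multiplying by a matrix whose off-diagonal entries are supported on edges of $\Lambda$;
\item multiplying by the inverse of a positive definite matrix whose off-diagonal support is a forest in $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two operations take $O(1)$ passes. A \emph{local step} multiplies by a matrix supported on the diagonal and the edges of $\Gamma-o$. For this, each vertex sends its entry to its children. Each non-leaf child then returns a multiple of its own entry, and each leaf returns a multiple of the entry of its other parent. A \emph{global step} makes one linear combination of all entries known to all vertices. For this, each spine collects its part at its root and sends it down. One leaf adds the two parts, and the result is sent up and down both spines.

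Now take a rooted forest in $\Gamma-o$ with a value at each vertex. We claim that all subtree sums, and all sums along paths to the roots, take $O(\sqrt K)$ passes. Let $q=\lceil\sqrt K\rceil$, and mark the vertices in the least populous class of depths modulo $q$. There are at most $q$ of them. Cutting the edge above each marked vertex leaves pieces of height less than $q$, so the sums within pieces take at most $q$ local steps. To complete the subtree sums, announce the total of the piece of each marked vertex. To complete the path sums, announce the sum over the strict ancestors of each marked vertex. Either takes at most $q$ global steps, which proves the claim.

Part (a) follows by applying the claim to spanning trees of the branch sets. For (b), copy the entries over the branch sets, perform a local step using one edge of $\Gamma$ for each edge of $\Lambda$, and sum over the branch sets.

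For (c), a forest in $\Lambda$ that avoids the ground, together with spanning trees of its branch sets, gives a forest in $\Gamma-o$. After moving each entry to the top vertex of its branch set, the claim gives subtree sums and path sums on the forest in $\Lambda$. Gaussian elimination from the leaves upward writes the matrix as $(I-Y)\Delta(I-Y)^\top$. Here $\Delta$ is diagonal, and the nonzero entries of $Y$ are exactly those in the positions $(\text{parent of }v,v)$. Conjugating by a diagonal matrix makes all of these entries equal to one. Then $(I-Y)^{-1}$ computes subtree sums, and its transpose computes path sums.
\end{proof}

\subsection{An Approximate Inverse}

\begin{lemma}\label{lem:Z}
Let $A$ be the grounded Laplacian of $\Gamma$. There is a symmetric matrix $Z$ with $\|A^{1/2}ZA^{1/2}-I\|\le1/2$ that can be applied in $O(\sqrt K\log^{O(1)}K)$ passes.
\end{lemma}

\begin{proof}
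After merging, $\Gamma$ has at most $(K+1)^2$ edges. Put
\[
\ell=\lceil2\log_2(K+1)\rceil+1,\qquad \eta=\frac1{20\ell},\qquad b=c_0\eta^{-2}\log(2K),
\]
where $c_0$ is a large absolute constant. We define $Z$ recursively for connected minors $\Lambda$ of $\Gamma$. Within the recursion, $A$ denotes the grounded Laplacian of $\Lambda$ and $M$ its number of edges.

Take $U$ and $\kappa=O(\log^{O(1)}K)$ from Lemma \ref{lem:ultra}. Let $T$ be the set of non-ground endpoints of the further edges, so that $|T|\le2M/b$. Let $F$ be the set of remaining non-ground vertices. The off-diagonal support of $U_{FF}$ is a forest, so Lemma \ref{lem:ops}(c) applies to it.

Let $X_*=A_{FF}^{-1}$, and let
\[
X=\sum_{i=0}^{\nu-1}\big(I-(\kappa U_{FF})^{-1}A_{FF}\big)^i(\kappa U_{FF})^{-1},\qquad \nu=\lceil\kappa\ln(\sqrt\kappa/\eta)\rceil.
\]
Both matrices are symmetric, and we pad them with zeros on $T$. The eigenvalues of $(\kappa U_{FF})^{-1}A_{FF}$ lie in $[1/\kappa,1]$, so $0\le X_*-X\le(\eta/\sqrt\kappa)X_*$. Since $X_*\le A^{-1}$,
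\begin{equation}\label{eq:X}
\|A^{1/2}(X_*-X)A^{1/2}\|\le\eta/\sqrt\kappa.
\end{equation}
If $T$ is empty, take $Z=X$.

Otherwise, let $E$ extend a vector $x$ on $T$ by $-A_{FF}^{-1}A_{FT}x$ on $F$. This extension minimizes the quadratic form of $A$. Define $E_U$ in the same way from $U$, and put $\Sigma_*=(A^{-1})_{TT}$. Block elimination gives
\[
A^{-1}=X_*+E\Sigma_*E^\top,\qquad E^\top AE=\Sigma_*^{-1},\qquad E=(I-X_*A)E_U.
\]
Since $E_U$ minimizes the quadratic form of $U$,
\begin{equation}\label{eq:EU}
E_U^\top AE_U\le\kappa E_U^\top UE_U\le\kappa E^\top UE\le\kappa\Sigma_*^{-1}.
\end{equation}

By the choice of $b$, Lemma \ref{lem:minor} gives a minor with at most $M/2$ edges. Let $Z'$ be the matrix defined recursively for that minor, and set
\[
\hat E=(I-XA)E_U,\qquad \Sigma=J^\top Z'J,\qquad Z=X+\hat E\Sigma\hat E^\top.
\]
Applying $Z$ takes one application of $Z'$ and $O(\log^{O(1)}K)$ operations from Lemma \ref{lem:ops}. The recursion has at most $\ell$ levels, which proves the bound on the number of passes.

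For the accuracy, let $e=\|A^{1/2}ZA^{1/2}-I\|$. Let $e'$ be the corresponding error for $Z'$, and suppose that $e'\le1/2$. Put
\[
V=A^{1/2}E\Sigma_*^{1/2},\qquad \hat V=A^{1/2}\hat E\Sigma_*^{1/2},\qquad \Theta=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}.
\]
Then $V^\top V=I$, and Lemma \ref{lem:minor} gives $\|\Theta-I\|\le e'+2\eta\le1$. Since $\hat E-E=(X_*-X)AE_U$, equations \eqref{eq:X} and \eqref{eq:EU} give $\|\hat V-V\|\le\eta$. Finally,
\[
A^{1/2}ZA^{1/2}-I=A^{1/2}(X-X_*)A^{1/2}+\big(\hat V\Theta\hat V^\top-V\Theta V^\top\big)+V(\Theta-I)V^\top,
\]
so $e\le\eta+2(2\eta+\eta^2)+e'+2\eta\le e'+9\eta$. The last level has error at most $\eta$. By induction, every level has error at most $9\eta\ell<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Multiplication by $D$ or $D^\top$ takes one pass on each spine, and Lemma \ref{lem:ops}(c) applies to $A_\tau$. By Lemma \ref{lem:Z}, the algorithm of Section \ref{sec:alg} uses the stated number of passes.

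Each edge of the merged graph has its endpoints joined in $\tau$ by at most $K$ edges, all at least as heavy as itself. The Cauchy--Schwarz inequality along these paths gives $A\le(K+1)^3A_\tau$. Since $R^\top W^{-1}R=A_\tau^{-1}$, it follows that
\[
\|W^{-1/2}(I-RD)W^{1/2}\|\le1+(K+1)^{3/2}.
\]

Step 1 produces $x=Z_sDy$ for a matrix $Z_s$ satisfying $I-A^{1/2}Z_sA^{1/2}=(I-A^{1/2}ZA^{1/2})^s$. This matrix has norm at most $2^{-s}$. Since $D\hat\mu=0$, we have $\hat\mu=S\hat\beta$. Equation \eqref{eq:flow} now gives
\[
W^{-1/2}S(\hat\beta-\tilde\beta)=\big[W^{-1/2}(I-RD)W^{1/2}\big]\big[W^{1/2}D^\top A^{-1/2}\big]\big[I-A^{1/2}Z_sA^{1/2}\big]A^{-1/2}Dy.
\]
The second bracket is an isometry, and $A^{-1/2}Dy$ has mean zero and variance matrix $I$. Hence $\hat\beta$ is unbiased, and for a suitable $s=O(\log(K/\varepsilon))$ the left side has variance matrix at most $\varepsilon I$. Multiplying by the left inverse $P^{-1}S^\top W^{-1/2}$ gives $\var(\hat\beta-\tilde\beta)\le\varepsilon P^{-1}$.

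The covariance of $\tilde\beta$ and $Dy$ is $P^{-1}S^\top D^\top=0$. Therefore $\var(\hat\beta)=P^{-1}+\var(\hat\beta-\tilde\beta)\le(1+\varepsilon)P^{-1}$. \qed

\section{Time Complexity of the Joint Variances}\label{app:var}

This appendix proves Theorem \ref{thm:var}. We build two pairs of spines whose variances differ only through closed walks that wind around a given graph. Interpolation then isolates the shortest such walks.

\subsection{The Graph}

Color-coding \cite{AYZ} reduces the detection of a directed $r$-cycle, for fixed $r$, to logarithmically many instances of the following form. The vertices are divided into layers $0,\dots,r-1$, and every edge leads from one layer to the next modulo $r$. If $r$ is odd, split each vertex of layer $0$ into an incoming and an outgoing copy joined by an edge. We may thus assume that $r\ge4$ is even. Delete isolated vertices and forget the directions. Let $p$ and $M$ be the numbers of vertices and edges that remain.

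Let $A_+$ be the adjacency matrix. Obtain $A_-$ by negating the entries for the edges between layers $r-1$ and $0$. Call a closed walk \emph{negative} if it uses these edges an odd number of times. Such a walk has nonzero winding number around the layers. Its length is therefore at least $r$, and the negative closed walks of length $r$ are exactly the directed $r$-cycles, traversed in either direction.

\subsection{The Spines}

Fix a sign $\sigma\in\{+,-\}$ and an integer $c\ge1$. For each vertex $u$, create two \emph{main} groups $(u,0)$ and $(u,1)$. They belong to the first spine if the layer of $u$ is even, and to the second otherwise. Create blocks as follows.
\begin{enumerate}[1.]
\item For each edge $uv$ and each $i\in\{0,1\}$, create a block in $(u,i)$. It also lies in $(v,i)$ if $A_\sigma[u,v]=1$, and in $(v,1-i)$ otherwise.
\item In the contiguous case only, create one more block for each pair of main groups from different spines, lying in both.
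\item Let $\delta_u$ be the number of blocks now in $(u,i)$, which does not depend on $i$ or $\sigma$. Add $3(c\delta_u-1)$ blocks to $(u,i)$, each of which forms a singleton group in the other spine.
\end{enumerate}
We have $\deg(u)\le\delta_u\le3p$ and $N\ge p$. Without step 2, $N=O(cM)$, and with it, $N=O(cp^2)$.

With step 2, the spines are contiguous. Draw the main groups of the first spine as the rows of a grid and those of the second as its columns. Each square then holds one or two blocks. The blocks from step 3 are lined up beyond the end of their row or column.

\subsection{The Variances}

Let $G$ be the matrix whose rows are the indicator vectors of all groups. Then $P=2I+G^\top G+2\cdot\mathbf 1\mathbf 1^\top$. Exchanging the labels $0$ and $1$ induces an involution of the blocks that commutes with $P$. Let $f$ and $f'$ be the sum and the difference of the indicator vectors of $(u,0)$ and $(u,1)$. They are symmetric and antisymmetric, respectively, under the involution. The GLS variance of the group $(u,0)$ is therefore
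\[
V_\sigma(u,c)=\tfrac14f^\top P^{-1}f+\tfrac14f'^\top P^{-1}f'.
\]
Symmetric vectors are indexed by pairs of exchanged blocks. In these coordinates, neither $f$ nor the restriction of $P$ depends on $\sigma$. So the first term does not depend on $\sigma$.

On antisymmetric vectors the term $\mathbf 1\mathbf 1^\top$ vanishes, and we use the identity
\[
G(2I+G^\top G)^{-1}G^\top=I-(I+GG^\top/2)^{-1}.
\]
In $I+GG^\top/2$, a singleton group has diagonal entry $3/2$ and one nonzero off-diagonal entry, equal to $1/2$. Taking the Schur complement onto the main groups leaves the diagonal entries
\[
1+\frac{\delta_u}2+3(c\delta_u-1)\Big(\frac12-\frac16\Big)=\frac{(2c+1)\delta_u}2.
\]
The off-diagonal entries due to step 2 annihilate antisymmetric vectors. On these vectors the Schur complement thus acts as $\frac12((2c+1)\Delta+A_\sigma)$, where $\Delta=\operatorname{diag}(\delta_u)$. It follows that
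\[
f'^\top P^{-1}f'=2-4\big((2c+1)\Delta+A_\sigma\big)^{-1}[u,u].
\]

Put $z_c=1/(2c+1)$, and expand this inverse as $z_c\sum_{j\ge0}(-z_c\Delta^{-1}A_\sigma)^j\Delta^{-1}$. The graph is bipartite, so only even $j$ contribute to the diagonal. Hence
\begin{equation}\label{eq:diff}
V_-(u,c)-V_+(u,c)=\frac{2z_c^{\,r+1}}{\delta_u}\,\phi_u(z_c),\qquad \phi_u(z)=\sum_{j\ge r}\pi_j(u)z^{j-r}.
\end{equation}
Here $\pi_j(u)$ is the sum of $\prod_{i<j}\delta_{u_i}^{-1}$ over the negative closed walks $u=u_0,\dots,u_j=u$. The matrix $\Delta^{-1}A_+$ is substochastic, so $0\le\pi_j(u)\le1$. Moreover, $\phi_u(0)\ge(3p)^{-r}$ if $u$ lies on a directed $r$-cycle, and $\phi_u(0)=0$ otherwise.

\subsection{Interpolation}

Let $n=\lceil r\log_2(3p)\rceil+3$. Interpolate $\phi_u$ at $z_1,\dots,z_n\in(0,1/3]$ by a polynomial of degree $n-1$, and evaluate this polynomial at zero. On $[0,1/3]$ we have $|\phi_u^{(n)}|/n!\le(3/2)^{n+1}$. The interpolation error is therefore at most
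\[
(3/2)^{n+1}3^{-n}\le\tfrac3{16}(3p)^{-r}.
\]
The interpolated value is $\sum_c\lambda_c\phi_u(z_c)$, where
\[
\lambda_c=\prod_{i\ne c}\frac{2c+1}{2(c-i)},\qquad
\sum_{c=1}^n|\lambda_c|\le\frac{(2n+1)^{n-1}}{(n-1)!}\le e^{2n+1}=p^{O(r)}.
\]
By \eqref{eq:diff}, errors of $N^{-C}$ in the variances change the interpolated value by at most $p^{O(r)}N^{-C}$. Since $N\ge p$, this is below $\frac14(3p)^{-r}$ once $C$ is large enough in terms of $r$. Comparing the computed value with $\frac12(3p)^{-r}$ then decides, for every $u$, whether $u$ lies on a directed $r$-cycle.

The reduction computes the variances of $2n=O(\log p)$ pairs of spines. Each has $O(M\log p)$ blocks, or $O(p^2\log p)$ blocks in the contiguous case. The remaining work is polylogarithmic per vertex, and both time bounds of Theorem \ref{thm:var} follow. \qed

\end{document}
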